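# An Exact Threshold for Learning with Restricted ERM Oracles Based on Anchored Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms access their hypothesis class $\mathcal H$ only through a solver for empirical risk minimization (ERM), and such solvers often accept only convex losses. The limits of a single convex minimization are well studied. Much less is known about algorithms that call the solver many times with adaptively chosen losses, weights and pseudo-labels. This paper determines their limits exactly. For every finitely generated cone of losses and every pointwise criterion on finite alphabets, we define a threshold by a finite-dimensional optimization problem. Every error level above it is attained with $O(\log|\mathcal H|)$ examples and calls. Every level below it requires $|\mathcal H|^{\Omega(1)}$ examples or calls. The algorithm minimizes an *anchored discrepancy*, which extends the source-guided discrepancy of Kuroki et al. (2019). As consequences, we show that no adaptive use of convex surrogates improves on the hinge loss in agnostic margin classification, and we determine the oracle complexity of avoiding misspecification amplification under covariate shift.

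## 1 Introduction

Learning problems are commonly solved by reduction to ERM. Because the loss of interest may be hard to minimize, the reduction is usually run with a convex surrogate (Bartlett, Jordan, and McAuliffe 2006). When the hypothesis class is misspecified, the known guarantees pay for this substitution.

- In classification with margin $\gamma$, a convex surrogate inflates the error by a factor of order $1/\gamma$ (Ben-David et al. 2012).
- Under covariate shift with density ratio $C$, least squares inflates the misspecification error by $\sqrt C$ (Amortila, Cao, and Krishnamurthy 2024).
- In contextual bandits with $K$ arms, the bounds for regression-based methods inflate it by $\sqrt K$ (Foster and Rakhlin 2020; Simchi-Levi and Xu 2022).

None of these factors is statistically necessary. It is natural to try to remove them by calling the convex solver repeatedly, as boosting, reweighting and self-training do. Repetition can help. A sequence of convex minimizations learns halfspaces with Massart noise, although no single one does (Diakonikolas, Gouleakis, and Tzamos 2019).

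This raises the problem we study: *which guarantees can be obtained from polynomially many calls to an ERM oracle for a restricted family of losses?* For covariate shift, Amortila, Cao, and Krishnamurthy (2024) removed the factor $\sqrt C$ with a nonconvex min–max estimator and explicitly left the computational question open.

Our solution starts from *source-guided discrepancy (S-disc)* (Kuroki et al. 2019). S-disc replaces a supremum over pairs of hypotheses by a supremum against one learned anchor, and so becomes a single cost-sensitive learning problem. We let the anchor be a small committee, and we choose the costs by a linear program. The dual of that program describes the instances on which every algorithm fails.

The paper contributes the following.

- We define the anchored discrepancy (Definition 1) and minimize it with any restricted oracle (Algorithm 1).
- We determine the exact threshold between attainable and unattainable guarantees (Theorem 7).
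- We show that the optimal approximation ratio of convex oracles in margin classification is $(1+\gamma)/(2\gamma)$ (Corollary 8).
- We show that the optimal amplification under covariate shift is $\Theta(\sqrt C)$ for convex losses and $\Theta(C^{1/(2\lceil p/2\rceil)})$ for polynomial losses of degree $p$. With unrestricted losses it is at most $3$, at the optimal statistical rate (Theorem 9).
- We show that convex ERM oracles cannot avoid the factor $\sqrt K$ in contextual bandits (Theorem 10).

The lower bounds are unconditional. They concern black-box access to $\mathcal H$, and do not exclude algorithms that exploit the structure of a particular class.

## 2 Problem Setting and Notation

Let $\mathcal X$ be an input space. Let $\mathcal Y$, $\mathcal V$ and $\mathcal A$ be finite sets of labels, hypothesis values and actions. The class $\mathcal H\subseteq\mathcal V^{\mathcal X}$ is finite, with $|\mathcal H|\ge2$. We write $\Delta(\mathcal V)$ for the distributions on $\mathcal V$, and $\langle\nu,c\rangle=\sum_v\nu(v)c(v)$.

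A *cost cone* $\mathcal K$ is the set of nonnegative combinations of given functions $\kappa_1,\dots,\kappa_r:\mathcal V\to[-1,1]$. We assume that it contains all constants. The *weight* of $c\in\mathcal K$ is the smallest sum of coefficients in such a representation. It lies between $\|c\|_\infty$ and $\Gamma\|c\|_\infty$ for a constant $\Gamma$, because $c$ can be represented with linearly independent generators. For $\mathcal V\subset[-1,1]$ we have three main examples:

- convex costs, generated by $\pm1$, $\pm v$ and $|v-u|/2$ for $u\in\mathcal V$;
- polynomials of degree at most $p$, generated by $\pm v^j$ for $0\le j\le p$;
- all costs, generated by $\pm\mathbf 1\{v=u\}$ for $u\in\mathcal V$.

A *$\mathcal K$-oracle* takes any finite list of pairs $(x_i,c_i)\in\mathcal X\times\mathcal K$. It returns a minimizer of $\sum_ic_i(h(x_i))$ over $\mathcal H$, breaking ties by a fixed order. Thus one call to the convex oracle can minimize a hinge, logistic, squared or Huber loss with arbitrary nonnegative weights and arbitrary pseudo-labels.

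A learner receives an upper bound on $|\mathcal H|$ and $n$ independent examples from a distribution $P$ on $\mathcal X\times\mathcal Y$. It calls the oracle adaptively and may evaluate the returned hypotheses anywhere. It outputs any randomized predictor $\widehat g:\mathcal X\to\Delta(\mathcal A)$.

The task is specified by a *comparison loss* $\ell:\mathcal A\times\mathcal V\times\mathcal Y\to[-1,1]$, extended linearly to $\Delta(\mathcal A)$. Define
$$R(g,h)=\mathbb E_{(x,y)\sim P}\,\ell(g(x),h(x),y).$$
The learner *attains level $w$* if $\mathbb E R(\widehat g,h)\le w$ for every $\mathcal H$, every $P$ and every $h\in\mathcal H$. For instance, a loss proportional to $\mathbf 1\{a\ne y\}-\rho\mathbf 1\{yv<\gamma\}$ asks for an error at most $\rho$ times the best margin error.

## 3 Related Work

The discrepancy of Mansour, Mohri, and Rostamizadeh (2009) is a supremum over two hypotheses. Kuroki et al. (2019) fixed one of them at the source risk minimizer $h^*_{\mathrm S}$, obtaining
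$$\sup_{h\in\mathcal H}\big|P_{\mathrm T}(h\ne h^*_{\mathrm S})-P_{\mathrm S}(h\ne h^*_{\mathrm S})\big|\tag{1}$$
for the 0-1 loss. They reduced (1) to cost-sensitive classification. Related hypothesis-dependent discrepancies appear in Zhang et al. (2019) and Stavropoulos (2026).

Long and Servedio (2011), Ben-David et al. (2012), and Daniely, Linial, and Shalev-Shwartz (2014) proved lower bounds for minimizing a convex surrogate over linear or kernel classes. Feldman, Guzmán, and Vempala (2017) derived limits on convex relaxations from statistical query bounds. We know of no earlier exact characterization for adaptive use of a restricted oracle.

For misspecified regression, Amortila, Cao, and Krishnamurthy (2024) proposed the estimator
$$\arg\min_{f\in\mathcal H}\max_{h\in\mathcal H}\sum_i\mathbf 1\{|f(x_i)-h(x_i)|\ge3\varepsilon\}\big((f(x_i)-y_i)^2-(h(x_i)-y_i)^2\big).\tag{2}$$
Like the discrepancy that S-disc replaced, it optimizes over pairs.

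Several of our techniques have precedents. Answering the current mixture of experts by a local minimax computation goes back to Blackwell (1956). The idea also appears in defensive forecasting (Vovk, Takemura, and Shafer 2005), exploration by optimization (Lattimore and Szepesvári 2020), and multiobjective learning (Lee et al. 2022). For unrestricted costs, our threshold is a condition of Blackwell's type. Our optimization step is that of Kalai and Vempala (2005).

Hazan and Koren (2016) and Wu (2026) proved lower bounds for unrestricted oracles in online learning. Moment matching is a standard source of hard instances (Diakonikolas, Kane, and Stewart 2017). The overall form of our result, in which one finite program gives both the algorithm and the lower bound, resembles that of Raghavendra (2008).

## 4 Anchored Discrepancy

A *rule of weight $B$* assigns to each $\nu\in\Delta(\mathcal V)$ a randomized action $a_\nu$ and costs $c_{\nu,y}\in\mathcal K$ of weight at most $B$, such that
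$$\langle\nu,c_{\nu,y}\rangle=0\quad\text{for every label }y.\tag{3}$$
An *anchor* is a tuple $f=(f_1,\dots,f_k)\in\mathcal H^k$. Let $\nu_f(x)$ be the empirical distribution of $f_1(x),\dots,f_k(x)$. The anchor determines the cost-sensitive risk
$$J_f(h)=\mathbb E_{(x,y)\sim P}\;c_{\nu_f(x),y}(h(x)).$$

**Definition 1 (Anchored discrepancy).** For a list of anchors $F=(f^1,\dots,f^T)$, the anchored discrepancy and the associated predictor are
$$\varsigma(F)=-\min_{h\in\mathcal H}\frac1T\sum_{t=1}^TJ_{f^t}(h),\qquad g_F(x)=\frac1T\sum_{t=1}^Ta_{\nu_{f^t}(x)}.$$
Replacing $P$ by the empirical distribution gives $\widehat J_f$ and $\widehat\varsigma(F)$.

By (3), the members of an anchor have average cost zero. Hence $\varsigma$ measures how far a single challenger can outperform the anchors. One oracle call computes $\widehat\varsigma(F)$.

S-disc is a special case. Mix the two domains equally, let $y$ name the domain, and take the single anchor $h^*_{\mathrm S}$. Charge $+2$ for disagreeing with it on the source and $-2$ on the target. For a class closed under negation, $\varsigma$ equals (1).

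Table 1 previews the guarantees that other rules give.

| Oracle costs | Convex | Degree $p$ | All |
|---|---|---|---|
| Hidden laws (Definition 4) | $\mathbb E[v\mid y]$ constant | $\mathbb E[v^j\mid y]$ constant for $j\le p$ | $v$ independent of $y$ |
| Margin approximation ratio | $(1+\gamma)/(2\gamma)$ | not evaluated here | $1$ |
| Amplification under shift | $\Theta(\sqrt C)$ | $\Theta(C^{1/(2\lceil p/2\rceil)})$ | $O(1)$ |

*Table 1: The best guarantees available with polylogarithmically many examples and calls in the size of the class.*

## 5 Discrepancy Minimization with a Restricted Oracle

We construct the anchors by following the perturbed leader. The perturbations are nonnegative combinations of the generators, so every call stays in $\mathcal K$.

> **Algorithm 1: Anchored Discrepancy Minimization**
>
> **Input:** examples $(x_i,y_i)_{i=1}^n$, a rule of weight $B$, integers $k$ and $T$.
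>
> Set $\lambda=B\sqrt{T/(nr)}$. For $t=1,\dots,T$:
>
> 1. **Anchor learning.** Form $f^t$ from $k$ independent repetitions of the following step. Draw $\xi$ uniformly from $[0,\lambda]^{n\times r}$, and call the oracle to minimize
> $$\sum_{s<t}\widehat J_{f^s}(h)+\sum_{i,j}\xi_{ij}\kappa_j(h(x_i)).$$
> 2. **Cost assignment.** Give example $i$ the cost $c_{\nu_{f^t}(x_i),y_i}$, which defines $\widehat J_{f^t}$.
>
> **Output:** $F=(f^1,\dots,f^T)$ and $g_F$.

**Theorem 2.** For every sample, Algorithm 1 makes $kT$ calls and satisfies
$$\mathbb E\,\widehat\varsigma(F)\le B\sqrt{\frac{2\ln(2r)}k}+4B\sqrt{\frac{nr}T}.$$

Appendix A contains the proof. Neither this theorem nor Proposition 3 below uses the finiteness of $\mathcal Y$ or $\mathcal A$.

## 6 Theoretical Analysis

We first pass from $\widehat\varsigma$ to $\varsigma$. We then construct a near-optimal rule, and finally show that no other use of the oracle does better.

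### 6.1 Consistency of the Anchored Discrepancy

**Proposition 3.** With the supremum taken over all lists of anchors in $\mathcal H^k$,
$$\mathbb E\sup_F|\varsigma(F)-\widehat\varsigma(F)|\le B\sqrt{\frac{2(k+2)\ln|\mathcal H|}{n}}.$$

*Proof.* The supremum is at most $\max_{f,h}|J_f(h)-\widehat J_f(h)|$. This involves $|\mathcal H|^{k+1}$ averages of independent variables in $[-B,B]$. Apply Hoeffding's maximal inequality. ∎

The bound does not depend on $T$, so additional rounds cause no overfitting.

### 6.2 Generalization Error Bound

Write $\nu\preceq\mu$ if $\langle\nu,c\rangle\le\langle\mu,c\rangle$ for every $c\in\mathcal K$.

**Definition 4 (Hidden laws).** A law $\pi$ on $\mathcal V\times\mathcal Y$ is *hidden* if it can be written as $\pi(v,y)=\omega(y)\mu_y(v)$, where $\omega\in\Delta(\mathcal Y)$, $\mu_y\in\Delta(\mathcal V)$, and a single *witness* $\nu\in\Delta(\mathcal V)$ satisfies $\nu\preceq\mu_y$ for all $y$. It is *$\alpha$-hidden* if, in addition, $\nu(v)\ge\alpha$ on the supports of $\nu$ and of every $\mu_y$. The *threshold* is
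$$W=\max_{\pi\text{ hidden}}\ \min_{a\in\mathcal A}\ \mathbb E_{(v,y)\sim\pi}\,\ell(a,v,y).\tag{4}$$

The maximum exists by compactness. Under a hidden law, the value $v$ may be informative about the label. However, no permitted cost prefers it to noise drawn from $\nu$.

**Theorem 5.** For every $\beta\in(0,1]$ there is a rule of weight $4\Gamma/\beta$ such that
$$\ell(a_\nu,v,y)+c_{\nu,y}(v)\le W+3|\mathcal Y|\beta\quad\text{for all }\nu,v,y.\tag{5}$$
For each $\nu$, it is computable by a linear program. Consequently, for every list $F$,
$$\max_{h\in\mathcal H}R(g_F,h)\le W+3|\mathcal Y|\beta+\varsigma(F).\tag{6}$$

Appendix B contains the proof.

### 6.3 A Matching Lower Bound

Every $\alpha$-hidden law yields a class in which an informative hypothesis is invisible to the oracle. Let $\pi_{\mathcal V}$ denote the marginal of $\pi$ on $\mathcal V$.

**Theorem 6.** Let $\pi$ be $\alpha$-hidden, $M\ge3$ and $\zeta\in(0,1)$. Let $\mathcal X$ have $N=\lceil M^2/\zeta\rceil$ points. There is a class $\mathcal H_0$ with
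$$\ln|\mathcal H_0|=O\big(\alpha^{-2}\ln(2/\alpha)\ln(M/\zeta)\big)$$
and the following property.

Draw the values $\bar h(x)$ independently from $\pi_{\mathcal V}$. Let $\mathcal H=\mathcal H_0\cup\{\bar h\}$, with ties broken in favor of $\mathcal H_0$. Under $P$, let $x$ be uniform and let $y\sim\pi(\cdot\mid\bar h(x))$. Take any learner that uses at most $M$ examples and $M$ calls. Run it twice with the same sample and coins: a *real run* with the oracle for $\mathcal H$, and a *decoy run* with the oracle for $\mathcal H_0$. The two runs coincide with probability at least $1-2\zeta$.

Appendix C contains the proof, which remains valid if the learner is told $\mathcal H_0$ and $\pi$. We can now state the main result.

**Theorem 7.** Fix $\mathcal K$ and $\ell$, and let $\eta\in(0,1)$.

(a) Algorithm 1 attains level $W+\eta$ with $O(\eta^{-8}\ln|\mathcal H|)$ examples and $O(\eta^{-16}\ln|\mathcal H|)$ calls.

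(b) There is $b=b(\eta,|\mathcal V|)>0$ such that, for all large $S$, no learner with at most $S^b$ examples and $S^b$ calls attains level $W-\eta$ on all classes of size at most $S$.

*Proof.* For (a), take $\beta=\eta/(6|\mathcal Y|)$, so that $B=O(1/\eta)$. Choose $k$, $n$ and $T$ as suitably large multiples of $\eta^{-4}$, $\eta^{-8}\ln|\mathcal H|$ and $\eta^{-12}\ln|\mathcal H|$. Theorem 2 and Proposition 3 give $\mathbb E\varsigma(F)\le\eta/2$. Now apply (6).

For (b), take a maximizer in (4). Mix its witness and each $\mu_y$ with the uniform law on $\mathcal V$, giving the uniform law weight $\eta/8$. The resulting law $\pi$ is $\eta/(8|\mathcal V|)$-hidden, and $\min_a\mathbb E_\pi\ell(a,v,y)\ge W-\eta/4$.

Apply Theorem 6 with $\zeta=\eta/16$. The output $g_0$ of the decoy run depends only on the sample and the coins. Given these, $\bar h(x)$ has law $\pi_{\mathcal V}$ at every unsampled point. Sampled points have total mass at most $\zeta$. Hence $\mathbb ER(g_0,\bar h)\ge W-\eta/4-2\zeta$, and
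$$\mathbb ER(\widehat g,\bar h)\ge W-\eta/4-6\zeta>W-\eta .$$
Some realization of $\bar h$ therefore defeats the learner. Its class has size at most $M^{1/b}$ for a suitable $b$. ∎

## 7 Comparison with Existing Guarantees

We now apply these results to the three problems of Section 1.

### 7.1 Convex Surrogates in Classification

Let $\mathcal Y=\mathcal A=\{\pm1\}$, let $\gamma\in(0,1)$, and suppose $\{\pm\gamma,\pm1\}\subseteq\mathcal V\subset[-1,1]$. Call a ratio $\rho\ge1$ *attainable* if, for every $\eta>0$, some learner with $\mathrm{poly}(\ln|\mathcal H|)$ examples and calls guarantees
$$\mathbb E\,P(\widehat g(x)\ne y)\le\rho\min_{h\in\mathcal H}P(yh(x)<\gamma)+\eta .$$

**Corollary 8.** With the convex oracle, $\rho$ is attainable if and only if $\rho\ge\rho^*:=(1+\gamma)/(2\gamma)$.

*Proof.* Take $\ell=\rho^{-1}\mathbf 1\{a\ne y\}-\mathbf 1\{yv<\gamma\}$. By Theorem 7, $\rho$ is attainable exactly when $W\le0$.

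Under a hidden law, $\mu_+$ and $\mu_-$ have a common mean $m$, since $\pm v\in\mathcal K$. Put $e_y=\mu_y(yv<\gamma)$. Then $ym\ge\gamma-(1+\gamma)e_y$, and summing over $y$ gives $e_++e_-\ge1/\rho^*$. The margin error is thus at least $\min_y\omega(y)/\rho^*$. The best action errs with probability $\min_y\omega(y)$. So $W\le0$ when $\rho\ge\rho^*$.

Conversely, let $\omega$ be uniform and let $\nu=\mu_+=\delta_\gamma$. Let $\mu_-$ put mass $1/\rho^*$ on $1$ and the rest on $-\gamma$. Its mean is $\gamma$, so the law is hidden by Jensen's inequality. This gives $W\ge1/(2\rho)-1/(2\rho^*)$, which is positive when $\rho<\rho^*$. ∎

A single minimization of the hinge loss $(1-yv/\gamma)_+$ already attains $\rho^*$. This loss is at most $(1+1/\gamma)\mathbf 1\{yv<\gamma\}$. A random sign whose mean is $v/\gamma$, clipped to $[-1,1]$, errs with probability at most half of it.

Ben-David et al. (2012) showed that the hinge loss is essentially optimal among single convex surrogates. Corollary 8 shows that it is exactly optimal among all adaptive black-box methods, including those that output predictors outside $\mathcal H$.

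### 7.2 Misspecified Regression under Covariate Shift

Let labels and predictions lie in $[-1,1]$, let $\mathcal V\subset[-1,1]$, and put $f^*(x)=\mathbb E[y\mid x]$. Assume that some $\bar h\in\mathcal H$ satisfies $\|\bar h-f^*\|_\infty\le\varepsilon$ for a known $\varepsilon\in(0,1]$. Let $\mathcal Q_C$ be the set of input distributions with density at most $C$ relative to that of $P$. Define
$$\mathrm{Err}_C(g)=\sup_{Q\in\mathcal Q_C}\|g-f^*\|_{L_2(Q)}.$$
Set $q=2$ for convex costs, and $q=2\lceil p/2\rceil$ for polynomials of degree at most $p$, where $p\ge1$.

**Theorem 9.**

(a) With all costs, Algorithm 1 makes $O(n^3|\mathcal V|^3+n^2\ln(2/\delta))$ calls and satisfies, with probability at least $1-\delta$,
$$\mathrm{Err}_C(\widehat g)\le3\varepsilon+13\sqrt{\frac{C\ln(2|\mathcal H|/\delta)}{n}}\quad\text{for all }C\ge1 .$$

(b) With convex or polynomial costs, it achieves $\mathbb E\,\mathrm{Err}_C(\widehat g)\le3C^{1/q}\varepsilon$ using $(2/\varepsilon)^{O(q)}\ln|\mathcal H|$ examples and calls.

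(c) Let $C\ge13^q$, $C^{1/q}\varepsilon\le6$ and $M\ge3$. For a suitable $\mathcal V$ of size $q+3$, consider any learner with at most $M$ examples and $M$ calls to the oracle of part (b). There is an instance with $\ln|\mathcal H|=O(C^2\ln C\,\ln(CM))$ on which
$$\mathrm{Err}_C(\widehat g)\ge C^{1/q}\varepsilon/26$$
with probability at least $0.9$.

Appendix D contains the proof. Part (a) extends to real-valued classes by rounding to a grid of mesh $1/n$.

The estimator (2) has squared error $17\varepsilon^2+O(C\ln(|\mathcal H|/\delta)/n)$. Its authors note that the second term is optimal, and they lower $17$ to $10$ only at a slower rate. Part (a) gives $10\varepsilon^2$ at the optimal rate with polynomially many calls. Part (c) shows that nonconvexity is necessary: no efficient combination of convex calls improves the order of the amplification of least squares. Among polynomial costs, degree $\Theta(\log C)$ is necessary and sufficient for constant amplification.

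### 7.3 Misspecified Contextual Bandits

Here contexts are i.i.d., rewards lie in $[-1,1]$, and the inputs of $\mathcal H$ are context–arm pairs. Some $\bar h\in\mathcal H$ is uniformly within $\varepsilon$ of the mean reward. Regret is measured against the optimal policy.

**Theorem 10.** Let $K\ge169$, $\varepsilon\sqrt K\le6$ and $M\ge3$. Consider any algorithm for $K$ arms that plays $n\le M$ rounds and makes at most $M$ calls to the convex oracle. There is an instance with $\ln|\mathcal H|=O(K^2\ln K\,\ln(M/\varepsilon))$ on which its expected regret is at least $\varepsilon\sqrt K\,n/30$.

Appendix E contains the proof. The bound matches the order of the misspecification term of the regression-based methods cited in Section 1. By contrast, a cost-sensitive classification oracle for the greedy policies of $\mathcal H$ gives regret $2\varepsilon n+\widetilde O(\sqrt{Kn\ln|\mathcal H|})$, through the algorithm of Agarwal et al. (2014).

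## 8 Conclusion

The power of a restricted ERM oracle is determined by the laws that it cannot prefer to label-independent noise. Every level above the resulting threshold is reached by anchoring and cost-sensitive learning. Every level below it requires resources that grow as a power of $|\mathcal H|$. In particular, three familiar penalties for convexity persist under arbitrary adaptive use of the oracle. We have not optimized the exponents of $\eta$ in Theorem 7 or the constants in Theorems 9 and 10.

## References

- Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- Amortila, P.; Cao, T.; and Krishnamurthy, A. 2024. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.
- Bartlett, P.; Jordan, M.; and McAuliffe, J. 2006. Convexity, classification, and risk bounds. *JASA* 101.
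- Ben-David, S.; Loker, D.; Srebro, N.; and Sridharan, K. 2012. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Daniely, A.; Linial, N.; and Shalev-Shwartz, S. 2014. The complexity of learning halfspaces using generalized linear methods. *COLT*.
- Diakonikolas, I.; Gouleakis, T.; and Tzamos, C. 2019. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
- Diakonikolas, I.; Kane, D.; and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Feldman, V.; Guzmán, C.; and Vempala, S. 2017. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.
- Foster, D., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
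- Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.
- Hazan, E., and Koren, T. 2016. The computational power of optimization in online learning. *STOC*.
- Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *JCSS* 71.
- Kuroki, S.; Charoenphakdee, N.; Bao, H.; Honda, J.; Sato, I.; and Sugiyama, M. 2019. Unsupervised domain adaptation based on source-guided discrepancy. *AAAI*.
- Lattimore, T., and Szepesvári, C. 2020. Exploration by optimisation in partial monitoring. *COLT*.
- Lee, D.; Noarov, G.; Pai, M.; and Roth, A. 2022. Online minimax multiobjective optimization: Multicalibeating and other applications. *NeurIPS*.
- Long, P., and Servedio, R. 2011. Learning large-margin halfspaces with more malicious noise. *NeurIPS*.
- Mansour, Y.; Mohri, M.; and Rostamizadeh, A. 2009. Domain adaptation: Learning bounds and algorithms. *COLT*.
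- Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *STOC*.
- Simchi-Levi, D., and Xu, Y. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47.
- Stavropoulos, K. 2026. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701.
- Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. *AISTATS*.
- Wu, C. 2026. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.
- Zhang, Y.; Liu, T.; Long, M.; and Jordan, M. 2019. Bridging theory and algorithm for domain adaptation. *ICML*.

## Appendix A: Proof of Theorem 2

Let $\psi(h)=(\kappa_j(h(x_i)))_{i,j}\in[-1,1]^{nr}$. Then $\widehat J_{f^t}(h)=\langle z_t,\psi(h)\rangle$ for some $z_t\ge0$ with $\|z_t\|_1\le B$. Let $\mathsf O(z)$ be the oracle's minimizer of $\langle z,\psi(h)\rangle$, and put $z_{1:t}=z_1+\dots+z_t$. With $\xi$ a fresh perturbation, define
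$$X_t=\mathbb E_\xi\,\widehat J_{f^t}\big(\mathsf O(z_{1:t-1}+\xi)\big).$$

We first recall the argument of Kalai and Vempala (2005), which holds for every realized sequence $(z_t)$. Treat $\xi$ as the cost of round zero. Induction on $T$ shows that playing the leader, with the current round included, costs no more than any fixed $h$. Hence
$$\sum_{t=1}^T\widehat J_{f^t}\big(\mathsf O(z_{1:t}+\xi)\big)\le\sum_{t=1}^T\widehat J_{f^t}(h)+2nr\lambda .$$
The laws of $\xi$ and $\xi+z_t$ have total variation distance at most $B/\lambda$, and $|\widehat J_{f^t}|\le B$. Replacing $z_{1:t}$ by $z_{1:t-1}$ therefore changes each expected term on the left by at most $2B^2/\lambda$. With our choice of $\lambda$, this gives
$$\widehat\varsigma(F)\le-\frac1T\sum_{t=1}^TX_t+4B\sqrt{\frac{nr}T}.\tag{7}$$

Condition on the rounds before $t$, and let $\nu_i$ be the law of $\mathsf O(z_{1:t-1}+\xi)(x_i)$. Then $\widehat\nu_i=\nu_{f^t}(x_i)$ is the empirical law of $k$ independent draws from $\nu_i$. By (3),
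$$-X_t=\frac1n\sum_i\langle\widehat\nu_i-\nu_i,c_{\widehat\nu_i,y_i}\rangle\le\frac Bn\sum_i\max_j|\langle\widehat\nu_i-\nu_i,\kappa_j\rangle| .$$
By Hoeffding's maximal inequality, each maximum has expectation at most $\sqrt{2\ln(2r)/k}$. Substituting in (7) proves the theorem. ∎

## Appendix B: Proof of Theorem 5

Fix $\nu$. Consider the polytope of pairs $(a,(c_y)_y)$ with $a\in\Delta(\mathcal A)$, $c_y\in\mathcal K$, $\|c_y\|_\infty\le4/\beta$ and $\langle\nu,c_y\rangle=0$. Condition (5) is a system of linear inequalities on this polytope. By the minimax theorem, it suffices to find, for each law $\pi(v,y)=\omega(y)\mu_y(v)$, a pair with
$$\mathbb E_\pi[\ell(a,v,y)+c_y(v)]\le W+3|\mathcal Y|\beta .$$

Linear programming duality gives
$$d_y:=\max_{c\in\mathcal K,\ \|c\|_\infty\le1}\langle\nu-\mu_y,c\rangle=\min\big\{\|e\|_1:\langle\mu_y+e-\nu,c\rangle\ge0\ \text{ for all }c\in\mathcal K\big\}.$$
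Call $y$ *far* if $d_y>\beta$, and *near* otherwise.

- For far $y$, take a maximizer $c$ and set $c_y=(2/\beta)(c-\langle\nu,c\rangle)$. Then $\langle\mu_y,c_y\rangle\le-2$.
- For near $y$, set $c_y=0$ and take a minimizer $e_y$. Its entries sum to zero, because $\mathcal K$ contains the constants.

Let $s=\sum_{y\text{ near}}|e_y|$, with absolute values taken entrywise. Let $\sigma=\|s\|_1\le|\mathcal Y|\beta$. Define
$$\nu'=\frac{\nu+s}{1+\sigma},\qquad\mu'_y=\frac{\mu_y+e_y+s}{1+\sigma}\ \ (y\text{ near}),\qquad\mu'_y=\nu'\ \ (y\text{ far}).$$
These are probability distributions, and $\nu'\preceq\mu'_y$ for every $y$. So $\pi'(v,y)=\omega(y)\mu'_y(v)$ is hidden, and some action $a$ has $\mathbb E_{\pi'}\ell(a,v,y)\le W$.

For near labels, $\|\mu_y-\mu'_y\|_1\le\beta+2\sigma\le3|\mathcal Y|\beta$. For far labels, this distance is at most $2$, which is offset by $\langle\mu_y,c_y\rangle\le-2$. Since $|\ell|\le1$, the required inequality follows, and with it (5).

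Finally, substitute $\nu=\nu_{f^t}(x)$ and $v=h(x)$ in (5). Averaging over $t$ and over $(x,y)\sim P$ gives (6). ∎

## Appendix C: Proof of Theorem 6

We use the net theorem of Haussler and Welzl (1987). Given a probability measure and a family of sets of VC dimension at most $d$, some $O((d/\tau)\ln(2d/\tau))$ points meet every set in the family that has measure at least $\tau$.

For costs $(c_x)_{x\in\mathcal X}$, write $c(h)=\sum_xc_x(h(x))$. Every oracle query has this form with $c_x\in\mathcal K$.

**Lemma 11.** Let $|\mathcal X|=N$ and $t\ge1$. Suppose that $\nu\ge\alpha$ on its support $\mathcal V_0$. There is $\mathcal H_0\subseteq\mathcal V_0^{\mathcal X}$ with
$$\ln|\mathcal H_0|=O\big(\ln N+t\alpha^{-2}\ln(2/\alpha)\big)$$
such that the following holds. If the values $\bar h(x)$ are independent, with laws $\mu_x\succeq\nu$ supported on $\mathcal V_0$, then every fixed query satisfies
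$$\Pr\Big(c(\bar h)<\min_{h\in\mathcal H_0}c(h)\Big)<e^{-t}.$$

*Proof.* Put $\tau=(\alpha/64)^{1+256t/\alpha^2}$. The sets $\{h:c(h)\le\theta\}$ are halfspaces in $N|\mathcal V_0|\le N/\alpha$ indicator coordinates. By the net theorem, some $\mathcal H_0$ of the stated size meets all such sets of $\nu^{\otimes\mathcal X}$-measure at least $\tau$.

Suppose that the event $E$ in the lemma has probability at least $e^{-t}$. Let $\mu'_x$ be the law of $\bar h(x)$ given $E$, and put
$$\theta=\sum_x\langle\mu'_x,c_x\rangle=\mathbb E[c(\bar h)\mid E]<\min_{h\in\mathcal H_0}c(h).$$
We show that $h\sim\nu^{\otimes\mathcal X}$ has $c(h)\le\theta$ with probability at least $\tau$. This contradicts the choice of $\mathcal H_0$.

*Splitting into blocks.* Let $\delta_x=\mu'_x-\mu_x$. The conditional law of $\bar h$ has relative entropy $\ln(1/\Pr E)\le t$ with respect to its unconditional law. The latter is a product, so $\sum_x\mathrm{KL}(\mu'_x\|\mu_x)\le t$. Pinsker's inequality then gives $\sum_x\|\delta_x\|_2^2\le2t$.

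Give $x$ the mass $\|\delta_x\|_2^2$. Each point of mass above $\alpha^2/128$ forms its own *heavy* block. Group the other points greedily into *light* blocks of mass at most $\alpha^2/64$, all but one of which have mass above $\alpha^2/128$. There are at most $1+256t/\alpha^2$ blocks. By independence, it suffices to show for each block $I$ that
$$\Pr\Big(\sum_{x\in I}c_x(h(x))\le\sum_{x\in I}\langle\mu'_x,c_x\rangle\Big)\ge\frac\alpha{64}.\tag{8}$$

*Heavy blocks.* With probability at least $\alpha$, the value $h(x)$ minimizes $c_x$ on $\mathcal V_0$. This implies (8).

*Light blocks.* Define
$$\tilde c_x=c_x-\langle\nu,c_x\rangle,\qquad D^2=\sum_{x\in I}\sum_{v\in\mathcal V_0}\tilde c_x(v)^2,\qquad Z=\sum_{x\in I}\tilde c_x(h(x)).$$
Since $\nu\preceq\mu_x$ and each $\delta_x$ sums to zero, the Cauchy–Schwarz inequality gives
$$\sum_{x\in I}\langle\mu'_x-\nu,c_x\rangle\ge\sum_{x\in I}\langle\delta_x,\tilde c_x\rangle\ge-\frac{\alpha D}8 .$$
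So the event in (8) holds whenever $Z\le-\alpha D/8$. If $D=0$, this always happens.

Otherwise, $Z$ has mean zero and variance $\sigma^2\ge\alpha D^2$. The square of each summand is at most $1/\alpha$ times its variance. Therefore $\mathbb EZ^4\le(3+1/\alpha)\sigma^4\le4\sigma^4/\alpha$. By Hölder's inequality, $\mathbb E|Z|\ge\sigma^3/\sqrt{\mathbb EZ^4}\ge\sigma\sqrt\alpha/2$. The negative part $Z_-=\max(-Z,0)$ thus has mean at least $\sigma\sqrt\alpha/4\ge\alpha D/4$. The Paley–Zygmund inequality now gives
$$\Pr(Z\le-\alpha D/8)\ge\frac{(\mathbb EZ_-)^2}{4\sigma^2}\ge\frac\alpha{64}.\qquad∎$$

*Proof of Theorem 6.* Apply Lemma 11 to the witness $\nu$ with $t=\ln(M/\zeta)$. The sampled inputs are distinct with probability at least $1-\zeta$. Condition on such a sample, including its labels, and on the coins.

The values of $\bar h$ remain independent. Their law is $\mu_{y_i}$ at $x_i$, and $\pi_{\mathcal V}=\sum_y\omega(y)\mu_y$ elsewhere. All of these laws dominate $\nu$ in the order $\preceq$.

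The queries of the decoy run are now fixed. With probability at least $1-Me^{-t}=1-\zeta$, the hypothesis $\bar h$ strictly beats $\mathcal H_0$ on none of them. In that case, induction on the calls shows that the two runs coincide. ∎

## Appendix D: Proof of Theorem 9

In parts (a) and (b), the output $\widehat g=g_F$ is the numerical average of the actions.

**Part (a).** Take $k=1$ and $\phi(z)=\operatorname{sign}(z)(|z|-2\varepsilon)_+$. When the anchor has value $u$, use the action $u$ and the cost
$$c_{u,y}(v)=-\Big(y-\frac{u+v}2\Big)\phi(v-u).$$
This is a softened form of the comparison in (2). It vanishes at $v=u$, changes sign when $u$ and $v$ are exchanged, and satisfies $|c_{u,y}(v)|\le2|\phi(v-u)|\le4$. We may take $r=2|\mathcal V|$ and $B=4|\mathcal V|$.

Given the past, $f^t$ and $\mathsf O(z_{1:t-1}+\xi)$ are independent and identically distributed. By antisymmetry, the variables $X_t$ in (7) are martingale differences, and they are bounded by $4$. Azuma's inequality gives $\widehat\varsigma(F)\le1/n$ with probability at least $1-\delta/2$, for $T$ of the stated order.

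For $f\in\mathcal H$, put $Z_f=-c_{f(x),y}(\bar h(x))$ and $m_f=\mathbb EZ_f$. With $z=\bar h(x)-f(x)$,
$$\mathbb E[Z_f\mid x]=\big(f^*(x)-\bar h(x)+z/2\big)\phi(z)\ge\big(|z|/2-\varepsilon\big)|\phi(z)|=\phi(z)^2/2 .$$
Hence $\mathbb EZ_f^2\le8m_f$. By Bernstein's inequality, the sample mean of $Z_f$ falls below $m_f-s$ with probability at most
$$\exp\Big(-\frac{ns^2}{16m_f+16s/3}\Big).$$
Let $L=\ln(2|\mathcal H|/\delta)\ge1$. For $s=m_f/2+38L/n$, this probability is at most $e^{-L}$. So with probability at least $1-\delta/2$,
$$m_f\le-2\widehat J_f(\bar h)+76L/n\quad\text{for all }f\in\mathcal H .$$
On both events, the convexity of $\phi^2$ gives
$$\mathbb E_P\,\phi(\bar h-\widehat g)^2\le\frac2T\sum_tm_{f^t}\le4\widehat\varsigma(F)+\frac{152L}n\le\frac{156L}n .$$
Pointwise, $|\widehat g-f^*|\le3\varepsilon+|\phi(\bar h-\widehat g)|$. Taking $L_2(Q)$ norms and using the density bound proves (a).

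**Part (b).** Since $q-1$ is odd, some $a=a_\nu\in[-1,1]$ solves $\mathbb E_{v\sim\nu}(v-a)^{q-1}=0$. Set
$$c_{\nu,y}(v)=-q(y-a)(v-a)^{q-1}.$$
This cost satisfies (3). It has weight at most $q2^q$ in the generators $\pm v^j$ with $j<q$. These all belong to $\mathcal K$, and we run Algorithm 1 with them. With $z=\bar h(x)-a$, Young's inequality gives
$$-\mathbb E[c_{\nu,y}(\bar h(x))\mid x]\ge q|z|^q-q\varepsilon|z|^{q-1}\ge|z|^q-\varepsilon^q .$$
By convexity, $\mathbb E_P|\widehat g-\bar h|^q\le\varepsilon^q+\varsigma(F)$. Theorem 2 and Proposition 3 give $\mathbb E\varsigma(F)\le\varepsilon^q$ with the stated resources. Finally, $\|\cdot\|_{L_2(Q)}\le C^{1/q}\|\cdot\|_{L_q(P)}$, so
$$\mathbb E\,\mathrm{Err}_C(\widehat g)\le\varepsilon+(2C)^{1/q}\varepsilon\le3C^{1/q}\varepsilon .$$

**Part (c).** We first construct a hidden law. Let $\Lambda=C^{1/q}/13$, so that $\Lambda\ge1$ and $\Lambda\varepsilon\le1/2$. Let $u_i=-\frac12+\frac{i-1}{q-1}$ for $1\le i\le q$. Let $L_i$ be the Lagrange basis polynomials for these nodes, and put $b_i=L_i(\Lambda)-L_i(-\Lambda)$. Then
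$$G(\Lambda)-G(-\Lambda)=\sum_ib_iG(u_i)\tag{9}$$
for every polynomial $G$ of degree less than $q$. The identity also holds for $G(u)=u^q$, where both sides vanish by symmetry. Moreover,
$$|b_i|\le\frac{2\big((\Lambda+\frac12)(q-1)\big)^{q-1}}{(i-1)!\,(q-i)!}\le2\big(2e(\Lambda+\tfrac12)\big)^{q-1}\le2(9\Lambda)^{q-1}.$$

Take $\mathcal V=\{0,\pm\Lambda\varepsilon,\varepsilon u_1,\dots,\varepsilon u_q\}$. Let $\pi_{\mathcal V}$ put mass $1/C$ on each of $\pm\Lambda\varepsilon$, and mass $(1-2/C)/q$ on each $\varepsilon u_i$. Given $v$, let $y\in\{\pm1\}$ have mean $m(v)$, where
$$m(\pm\Lambda\varepsilon)=\pm\Lambda\varepsilon,\qquad m(\varepsilon u_i)=-\frac{\varepsilon\Lambda q\,b_i}{C-2}.$$
Since $q\le2^{q/2}$ for even $q$, we have $|m(\varepsilon u_i)|\le\varepsilon(4q/9)(9/13)^q\le\varepsilon/2$. Hence $|m(v)-v|\le\varepsilon$ and $|m(v)|\le1/2$ throughout the support.

By (9), $\mathbb E[m(v)v^j]=0$ for $0\le j\le q$. So the label is uniform, $\mu_y(v)=\pi_{\mathcal V}(v)(1+y\,m(v))$, and each $\mu_y$ has the same first $q$ moments as $\pi_{\mathcal V}$.

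- For polynomial costs, $\pi_{\mathcal V}$ is a witness.
- For convex costs, $\mu_y-\pi_{\mathcal V}/2$ is a nonnegative measure of mass $1/2$ and mean zero. By Jensen's inequality, $(\pi_{\mathcal V}+\delta_0)/2$ is a witness.

In both cases, $\pi$ is $1/(2C)$-hidden.

Apply Theorem 6 with $\zeta=1/(1000C)$, so that $N\ge1000C$. The regression function is $f^*=m\circ\bar h$, which is uniformly within $\varepsilon$ of $\bar h$. Let $U=\{x:|\bar h(x)|=\Lambda\varepsilon\}$, and let $g_0$ be the output of the decoy run.

Condition on the sample and the coins. Each unsampled $x$ independently has probability at least $1/C$ of lying in $U$ and satisfying $|g_0(x)-f^*(x)|\ge\Lambda\varepsilon$. Also, $|U|$ is unconditionally binomial with mean $2N/C$. By Chebyshev's inequality, with probability at least $0.98$ there are at least $3N/(4C)$ such points and $N/C\le|U|\le3N/C$.

On this event, the uniform distribution $Q$ on $U$ belongs to $\mathcal Q_C$, and
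$$\|g_0-f^*\|_{L_2(Q)}\ge\Lambda\varepsilon/2=C^{1/q}\varepsilon/26 .$$
The real run has the same output except with probability $2\zeta$. Some realization of $\bar h$ therefore gives the required instance. ∎

## Appendix E: Proof of Theorem 10

Use the law $\pi$ from Appendix D with $q=2$ and $C=K$, together with its witness for convex costs. Put $\zeta=\varepsilon/100$, and let the contexts be uniform on $\lceil M^2/\zeta\rceil$ points. Apply Lemma 11 to the set of context–arm pairs with $t=\ln(M/\zeta)$. Draw the values of $\bar h$ independently from $\pi_{\mathcal V}$, and let $\mathcal H=\mathcal H_0\cup\{\bar h\}$. The reward of a pair $x$ is a sign with mean $m(\bar h(x))$.

Generate the contexts and the rewards of all arms in advance. The contexts are distinct except with probability $\zeta$. Condition on distinct contexts, all rewards and the coins. The queries of the decoy run are then fixed, and Lemma 11 applies as in the proof of Theorem 6. So the real and decoy runs differ with probability at most $2\zeta$.

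Given distinct contexts, and averaging over $\bar h$, all rewards are independent uniform signs. The decoy run then has expected total reward zero. Its unconditional expected reward is thus at most $\zeta n$, and that of the real run is at most $5\zeta n=\varepsilon n/20$.

Now consider the policy that plays an arm of mean $\Lambda\varepsilon$ among arms $2,\dots,K$ if there is one, and plays arm $1$ otherwise. The mean reward of arm $1$ is independent of this choice and has expectation zero. The policy therefore earns, in expectation per round,
$$\Lambda\varepsilon\big(1-(1-1/K)^{K-1}\big)\ge\frac{\varepsilon\sqrt K}{26}.$$
Since $\sqrt K\ge13$, the expected regret is at least
$$\varepsilon n\Big(\frac{\sqrt K}{26}-\frac1{20}\Big)\ge\frac{\varepsilon\sqrt K\,n}{30}.$$
Some realization of $\bar h$ attains this bound. ∎
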